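# Can a Logging Policy Destroy Overlap? Sharp Identification of Two-Tower Models under Every Ranking Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive two-tower models split clicks into position bias and relevance. Hager, Zoeter, and de Rijke showed that this split is approximately identified if the relevance tower is continuous and overlapping feature supports connect all positions. Their theorem takes overlap as given and does not cover models that fit the clicks imperfectly. We show that variation in the candidate set forces overlap, whatever the ranker does. Suppose the $K$ candidates are conditionally i.i.d. given the query. Then, under every ranking policy, in every dimension, and without continuity, the squared error of each tower is at most $(K+1)/2$ times the squared error of the click logits. For a general candidate distribution the constant is $(K+1)/(2\kappa)$, where $\kappa\in[0,1]$ measures candidate variation. This constant is optimal for all $K$ and $\kappa>0$. We also prove that some policy can destroy identifiability exactly when the candidates obey a hard quota. Finally, we determine the minimax error from finitely many sessions, allowing adaptive logging and misspecification, and show that cross-entropy training attains it.

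## 1 Introduction

Unbiased learning-to-rank trains rankers on clicks, which depend both on how relevant a document is and on where it was shown. Additive two-tower models give each factor its own network and serve only the relevance network [9, 23]. This works only if the clicks determine how to divide a prediction between the towers.

A strong production ranker appears to threaten that division, because it makes position predictable from features [25]. Chen et al. [4] show that documents shared between positions identify a click model exactly when they connect all positions. The main theorem of Hager et al. [10, Theorem 4.1] relaxes shared documents to shared feature supports. It states that a connected overlap graph and a continuous relevance tower give approximate identifiability up to a constant.

That theorem does not say which policies produce a connected graph, or how a small error in click prediction affects the towers. Hager et al. caution that a policy may collect too little overlap and that overlap shrinks in high dimensions. Yet their feature-based simulations recover position bias from a strong deterministic ranker with 136 features.

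Our starting point is that a ranker must fill every position from the candidates it receives. When several similar candidates arrive together, they have to go to different positions. We use this constraint to study three research questions:

- **(RQ1)** When exactly does a given log identify a two-tower model, and how stably?
- **(RQ2)** How much identifiability can a logging policy remove?
- **(RQ3)** How accurately can the towers be learned from finitely many sessions under an arbitrary policy?

A weighted overlap graph gives the exact stability constant of a log (RQ1). Our main theorem bounds this constant sharply over all ranking policies (RQ2). A session-level version of the bound gives the minimax error (RQ3). Our contributions are:

- An identification theorem that assumes neither overlap nor continuity and has the optimal constant $(K+1)/(2\kappa)$ (Theorem 5.2).
- A necessary and sufficient condition, for arbitrary candidate distributions, under which every policy identifies the model (Theorem 5.4).
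- Matching finite-sample bounds of order $\kappa^{-1}(\ln|\mathcal F|/n+K\varepsilon^2)$ for a model class $\mathcal F$, $n$ sessions, and misspecification $\varepsilon$ (Theorem 6.2).

## 2 Related Work

*Identifiability of click models.* Oosterhuis [16] gives logs on which click models are inconsistent. The graph conditions of [4, 10] concern a given log. Chen et al. also estimate the probability of a connected graph when features and positions are drawn independently. Fris and Hager [8] address the diagnosis of identifiability in two-tower models; we could not consult their text. Other approaches avoid randomization by using several rankers [1] or heteroskedastic ranking residuals [13]. Our guarantees hold for all rankers at once.

*Overlap and connectivity.* Jochmans and Weidner [14] relate the precision of fixed effects to the spectrum of a graph Laplacian. Section 4 uses this viewpoint together with maximal correlation [18]. D'Amour et al. [5] show that overlap becomes restrictive in high dimensions when treatment assignment is unconstrained. The idea that natural variation can replace exploration appears in work on greedy bandits [3].

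*Values and ranks.* The correlation between an observation and its rank in an i.i.d. sample of size $K$ is at most $\sqrt{(K-1)/(K+1)}$, as follows from Stuart's formula [20]. Diaconis et al. [7] diagonalize the underlying beta-binomial kernel, and Papadatos and Xifara [17] compute maximal correlations by a similar polynomial method. Lemma 5.1 is a calculation of this kind, and we do not claim it as new. We show that this one kernel controls every ranking policy on every feature space.

## 3 Two-Tower Models

A session displays $K\ge2$ documents with features $X_1,\dots,X_K\in\mathbb R^m$, listed by position. The model is

$$P(C=1\mid x,k)=\sigma(\theta_k+r(x)),$$

where $\sigma$ is the sigmoid and $r$ is measurable. Features may include identifiers, so one parameter per query-document pair is a special case. Let $P_k$ be the law of $X_k$. Let $A$ be a uniformly random position, independent of the session, and set $X=X_A$.

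For two models, write $\Delta=\theta'-\theta$ and $g=r-r'$. The mean squared difference of their click logits is

$$\operatorname{Err}(\Delta,g)=\mathbb E(\Delta_A-g(X))^2=\frac1K\sum_k\mathbb E(\Delta_k-g(X_k))^2 .$$

A constant can always be moved between the towers, so we measure their errors by $\operatorname{Var}\Delta_A$ and $\operatorname{Var}g(X)$. The model is *identifiable* over a class of towers if $\operatorname{Err}=0$ forces both variances to vanish.

## 4 RQ1: Identifiability of a Given Log

The graph $G$ of [10] joins $k$ and $l$ when the closed supports of $P_k$ and $P_l$ intersect. Such an edge can be fragile. If $P_1$ and $P_2$ are uniform on $[-1,0]$ and $[0,1]$, a steep continuous ramp $g$ imitates the offset $\Delta=(0,1)$ with arbitrarily small $\operatorname{Err}$. We therefore put weights on the edges.

Let $\mu=\sum_kP_k$ and $p_k=dP_k/d\mu$, so that $p_k(x)=P(A=k\mid X=x)$. Define

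$$W_{kl}=\int p_kp_l\,d\mu,\qquad L=I-W .$$

The matrix $W$ is symmetric and stochastic, and $(W\Delta)_k=\mathbb E[\,\mathbb E[\Delta_A\mid X]\mid A=k]$. Since conditional expectation minimizes squared error,

$$K\min_g\operatorname{Err}(\Delta,g)=K\,\mathbb E\operatorname{Var}(\Delta_A\mid X)=\sum_{k<l}W_{kl}(\Delta_k-\Delta_l)^2=\Delta^\top L\Delta. \tag{1}$$

The *overlap gap* $\lambda\in[0,1]$ is the smallest eigenvalue of $L$ on vectors that sum to zero. It is positive exactly when the edges with $W_{kl}>0$ connect all positions. Uniform shuffling has $\lambda=1$. The following proposition is elementary.

**Proposition 4.1.**

(a) *The model is identifiable over continuous towers if and only if $G$ is connected.*

(b) *It is identifiable over measurable towers if and only if $\lambda>0$. Moreover,*

$$\operatorname{Err}(\Delta,g)\ \ge\ \lambda\max\{\operatorname{Var}\Delta_A,\operatorname{Var}g(X)\}.$$

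*If $\lambda<1$, the constant is optimal for each tower separately.*

*Proof.* (a) If $\operatorname{Err}=0$, the closed set $\{g=\Delta_k\}$ has $P_k$-measure one, so it contains the support of $P_k$. Hence $\Delta$ is constant along the edges of $G$. If $G$ is disconnected, the supports split into two disjoint closed sets $F,F'$. The continuous function $g(x)=\operatorname{dist}(x,F)/(\operatorname{dist}(x,F)+\operatorname{dist}(x,F'))$ then matches a nonconstant $\Delta\in\{0,1\}^K$ exactly.

(b) The bound for $\Delta$ and its optimality follow from (1). For the bound on $g$, we may assume that $\operatorname{Err}$ is finite and both variances are positive. Let $\varrho$ be the correlation of $\Delta_A$ and $g(X)$. Applying the first bound to all affine functions of $g$ gives $1-\varrho^2\ge\lambda$. Thus

$$\operatorname{Err}\ge(1-\varrho^2)\operatorname{Var}g(X)\ge\lambda\operatorname{Var}g(X).$$

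For equality, take a centered eigenvector $\Delta$ for $\lambda$ and $g=\mathbb E[\Delta_A\mid X]$, so that $\varrho^2=1-\lambda$. Then replace $\Delta$ by the multiple that best predicts $g(X)$. ∎

Thus, *the condition of Hager et al. gives exact identification and is also necessary, while stability is determined by the overlap gap.*

## 5 RQ2: Identifiability under Every Logging Policy

We now separate retrieval from ranking. Retrieval supplies an unordered set of $K$ candidates, and a *policy* puts them in order. The policy may be deterministic or random, pointwise or listwise. It may use hidden features or true relevance.

### 5.1 Variation in the candidate set

A *pool* is a random list of $N\ge K$ feature vectors such that, given the list, the candidates are $K$ of its entries drawn uniformly without replacement. The size $N$ may be random. A pool need not be observed or used by the system; it only has to exist on an extension of the probability space. This is the extendibility notion from finite exchangeability [6]. Define the *slack* as

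$$\kappa=\sup_{\text{pools}}\ \mathbb E\,\frac{N-K}{N-1}\in[0,1].$$

The candidates themselves form a pool with $N=K$, so every candidate distribution has a slack. It does not depend on the policy.

*Conditionally i.i.d. candidates.* If the candidates are i.i.d. given the query or any latent variable, further draws give pools of every size. Hence $\kappa=1$.

*Top-$K$ retrieval.* Suppose a pointwise score selects the best $K$ documents from a larger, conditionally i.i.d. corpus, with ties broken by independent uniform variables. Condition also on the $(K+1)$-th best score and its tie-breaker. The selected documents, in random order, are then i.i.d. Hence $\kappa=1$ for every corpus size.

*Changing availability.* Suppose each query has a fixed infinite retrieval order, and each document is independently unavailable with probability $u\in(0,1)$. The candidates are the first $K$ available documents. The documents preceding the $(K+1)$-th available one form a pool, with $P(N=j)=\binom jK(1-u)^{K+1}u^{j-K}$. This gives $\mathbb E[K/N]=1-u$, so $\kappa\ge u$.

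*One spare document.* Retrieving any $K+1$ documents and dropping one at random gives $\kappa\ge1/K$.

### 5.2 Sorting is the worst case

We compare every policy with one reference design. In the *sorted design* of size $N$, the candidates are a uniform $K$-subset of $\{1,\dots,N\}$, displayed in increasing order. For $N=\infty$ they are i.i.d. uniform on $[0,1]$. Let $L_N$ be its Laplacian. Let $\phi_0,\dots,\phi_{K-1}$ be the discrete Chebyshev polynomials, obtained by orthonormalizing $1,k,k^2,\dots$ in $\mathbb R^K$.

**Lemma 5.1.** *We have $L_N\phi_j=(1-\rho_j(N))\phi_j$, where*

$$\rho_j(N)=\prod_{i=1}^j\frac{K-i}{K+i}\cdot\frac{N+i}{N-i}$$

*and the second fraction equals $1$ when $N=\infty$. For finite $N$, the overlap gap is $\frac{2}{K+1}\cdot\frac{N-K}{N-1}$.*

*Proof.* Write $a^{\underline j}$ and $a^{\overline j}$ for falling and rising factorials. For finite $N$, the variable $A-1$ is hypergeometric given $X=i$. Also $P(X=i\mid A=k)=\binom{i-1}{k-1}\binom{N-i}{K-k}/\binom NK$. Therefore

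$$\mathbb E[(A-1)^{\underline j}\mid X=i]=\frac{(K-1)^{\underline j}}{(N-1)^{\underline j}}(i-1)^{\underline j},\qquad \mathbb E[X^{\overline j}\mid A=k]=\frac{(N+1)^{\overline j}}{(K+1)^{\overline j}}\,k^{\overline j}.$$

The second identity uses $i^{\overline j}\binom{i-1}{k-1}=k^{\overline j}\binom{i+j-1}{k+j-1}$ and Vandermonde's convolution. For $N=\infty$, binomial and beta moments give $\mathbb E[(A-1)^{\underline j}\mid X]=(K-1)^{\underline j}X^j$ and $\mathbb E[X^j\mid A=k]=k^{\overline j}/(K+1)^{\overline j}$.

In both cases, $W$ preserves the polynomials of degree at most $j$ and multiplies the coefficient of $k^j$ by $\rho_j(N)$. As $W$ is symmetric, $W\phi_j=\rho_j(N)\phi_j$. Each factor in the product lies in $(0,1]$ because $N\ge K$. The gap is therefore $1-\rho_1(N)$. ∎

Write $\Delta^\uparrow$ for the entries of $\Delta$ in nondecreasing order.

**Theorem 5.2 (Identifiability under every ranking policy).** *For every candidate distribution, pool, policy, and $\Delta\in\mathbb R^K$,*

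$$\Delta^\top L\Delta\ \ge\ \mathbb E\big[(\Delta^\uparrow)^\top L_N\,\Delta^\uparrow\big]. \tag{2}$$

*Consequently $\lambda\ge2\kappa/(K+1)$. If $\kappa>0$, every policy identifies the model over all measurable towers, and*

$$\max\{\operatorname{Var}\Delta_A,\ \operatorname{Var}g(X)\}\ \le\ \frac{K+1}{2\kappa}\,\operatorname{Err}(\Delta,g). \tag{3}$$

*For every $K\ge2$ and $\kappa\in(0,1]$, the constant is optimal for each tower.*

*Proof.* Fix $g$ and condition on the pool. Number its entries so that their $g$-values satisfy $g_1\le\dots\le g_N$. The candidates have indices $I_1<\dots<I_K$, which form a uniform $K$-subset. Whatever order the policy chooses, the rearrangement inequality [11] gives

$$\sum_k(\Delta_k-g(X_k))^2\ \ge\ \sum_k(\Delta^\uparrow_k-g_{I_k})^2 .$$

The right side no longer involves the policy. By (1), applied to the sorted design, its conditional expectation is at least $(\Delta^\uparrow)^\top L_N\Delta^\uparrow$. Averaging over the pool and minimizing over $g$ proves (2).

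Sorting does not change $\operatorname{Var}\Delta_A$, so Lemma 5.1 yields $\lambda\ge\frac2{K+1}\mathbb E\frac{N-K}{N-1}$. Taking the supremum over pools and applying Proposition 4.1(b) gives (3).

For optimality, let the candidates be i.i.d. uniform on $[0,1]$ with probability $\kappa$, and equal to $\{2,\dots,K+1\}$ otherwise. This distribution has slack at least $\kappa$. Display the candidates in increasing order, and set

$$\Delta^*_k=\frac{k-1}{K-1},\qquad g^*(x)=x\ \text{ on }[0,1],\qquad g^*(k+1)=\Delta_k^* .$$

Given $X=x\in[0,1]$, the variable $A-1$ is $\operatorname{Bin}(K-1,x)$. Hence

$$\operatorname{Err}(\Delta^*,g^*)=\frac{\kappa}{6(K-1)},\qquad \operatorname{Var}\Delta^*_A=\frac{K+1}{12(K-1)}. \tag{4}$$

Their ratio is $2\kappa/(K+1)$. Together with the lower bound, this shows that the slack equals $\kappa$ and $\lambda=2\kappa/(K+1)<1$. Proposition 4.1(b) gives optimality for both towers. ∎

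Positive slack in particular makes $G$ connected. The theorem also quantifies the benefit of exploration. Showing a uniform shuffle with probability $\tau$ leaves $\mu$ unchanged and multiplies $p_k-1/K$ by $1-\tau$. The sharp bound then becomes

$$\lambda\ \ge\ 1-(1-\tau)^2\Big(1-\frac{2\kappa}{K+1}\Big).$$

Thus, *when the slack is positive, overlap holds automatically and continuity is unnecessary, regardless of feature dimension and policy strength.*

### 5.3 Individual position contrasts

The factor of order $K$ in (3) concerns the least favorable direction of $\Delta$. A single contrast $\theta_k-\theta_l$ is much better determined. Define

$$R_{kl}=\sup_{\Delta\text{ nonconstant}}\frac{(\Delta_k-\Delta_l)^2}{\Delta^\top L\Delta}.$$

This effective resistance is the best constant in $(\Delta_k-\Delta_l)^2\le R_{kl}\,K\operatorname{Err}(\Delta,g)$. Uniform shuffling has $R_{kl}=2$.

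**Corollary 5.3.** *Let the candidates be conditionally i.i.d., and write $\rho_j=\rho_j(\infty)$.*

(a) *For every policy and all $k\ne l$,*

$$R_{kl}\le\frac4K\sum_{j<K,\ j\text{ odd}}(2j+1)\frac{\rho_j}{1-\rho_j}=2\ln K+O(1).$$

*The first and last positions of the sorted design with $N=\infty$ attain this bound.*

(b) *Suppose the policy sorts by a score with random tie-breaking, and the feature-score pairs are conditionally i.i.d. Then the average of $R_{kl}$ over all pairs is at most $4$.*

*Proof.* Let $y_j=j(j+1)/K$. From $\ln\frac{K+i}{K-i}\ge2i/K$ we get $\rho_j\le e^{-y_j}$. Also $1-\rho_j\le\sum_{i\le j}2i/(K+i)\le y_j$. Hence

$$\frac1{y_j}-1\ \le\ \frac{\rho_j}{1-\rho_j}\ \le\ \min\Big\{\frac1{y_j},\frac2{y_j^2}\Big\}. \tag{5}$$

(a) Let $N\to\infty$ in (2) and use $|\Delta_k-\Delta_l|\le\Delta_K^\uparrow-\Delta_1^\uparrow$. This bounds $R_{kl}$ by the resistance between positions $1$ and $K$ in the sorted design, which is

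$$\sum_{j\ge1}\frac{(\phi_j(K)-\phi_j(1))^2}{1-\rho_j}.$$

The endpoint values and norms of the discrete Chebyshev polynomials [21, §2.8] give $\phi_j(K)=(-1)^j\phi_j(1)$ and

$$\phi_j(1)^2=\frac{(2j+1)\,((K-1)!)^2}{(K+j)!\,(K-1-j)!}=\frac{(2j+1)\rho_j}{K}.$$

This proves the formula. By (5), the terms with $j\le\sqrt K$ contribute

$$4\sum_{j\le\sqrt K,\ j\text{ odd}}\Big(\frac1j+\frac1{j+1}\Big)+O(1)=2\ln K+O(1),$$

and the remaining terms contribute $O(1)$.

(b) Let $q$ be the conditioning variable. Given $q$ and the score and tie-breaker of the document at position $A$, let $U$ be the probability that a fresh candidate outranks it. Then $U$ is uniform, and $A-1$ is $\operatorname{Bin}(K-1,U)$ given $(q,X,U)$. Further conditioning reduces expected variance, so (1) gives $L\succeq L_\infty$. With $L^+$ the pseudoinverse, the average resistance is

$$\frac{2\operatorname{tr}L^+}{K-1}\le\frac2{K-1}\sum_{j=1}^{K-1}\Big(1+\frac K{j(j+1)}\Big)=4. \qquad ∎$$

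Thus, *for conditionally i.i.d. candidates, a score-based ranker is within a factor of two of full randomization on the average contrast.*

### 5.4 Quotas are the only obstruction

Positive slack is sufficient. To obtain an exact condition, let $M=K+D$ candidates have an arbitrary joint law, where $D\ge0$. The policy may now discard any $D$ of them before ordering the rest.

For a Borel set $H\subseteq\mathbb R^m$, let $Y_H$ count the candidates in $H$. Call $H$ a *quota* if, for some $1\le s<K$, we have $s\le Y_H\le s+D$ almost surely. For $D=0$, an example is a list that always contains exactly two advertisements. The distance from a quota is measured by

$$\eta_s=\inf_H\mathbb E\operatorname{dist}(Y_H,[s,s+D]),\qquad h=\min_{1\le s\le K/2}\frac{\eta_s}{s}.$$

Complementing $H$ shows that $\eta_s=\eta_{K-s}$. Let $\Lambda$ be the infimum of $\lambda$ over all policies.

For a set $T$ of positions, write $w(T)=\sum_{k\in T,\,l\notin T}W_{kl}$. We use Cheeger's inequality in its level-set form [15, 19]: every nonconstant $\Delta$ has a nonempty proper level set $T=\{k:\Delta_k>t\}$ with

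$$\frac{\Delta^\top L\Delta}{K\operatorname{Var}\Delta_A}\ \ge\ \frac12\left(\frac{w(T)}{\min\{|T|,K-|T|\}}\right)^2. \tag{6}$$

**Theorem 5.4 (Quota criterion).** *For every candidate distribution:*

(a) *Every policy identifies the model over measurable towers if and only if there is no quota.*

(b) *The worst-case gap satisfies $h^2/8\le\Lambda\le2h$.*

(c) *Let $D=0$ and let $F$ be the support of the candidate features. Every policy identifies the model over continuous towers if and only if no quota $H\subseteq F$ has both $H$ and $F\setminus H$ closed. In particular, it suffices that $F$ is connected.*

*Proof.* Fix $T$ with $|T|=s$, and put $p_T=\sum_{k\in T}p_k$. Then $w(T)=\int p_T(1-p_T)\,d\mu$. Thus $e(T)/2\le w(T)\le e(T)$, where

$$e(T)=\int\min\{p_T,1-p_T\}\,d\mu=\min_H\Big[\sum_{k\in T}P_k(H^c)+\sum_{k\notin T}P_k(H)\Big].$$

The minimum is attained at $H=\{p_T\ge1/2\}$. The bracket is the expected number of positions that violate the rule "fill $T$ from $H$ and the other positions from $H^c$." In each session, this number is at least

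$$(s-Y_H)_++(K-s-(M-Y_H))_+=\operatorname{dist}(Y_H,[s,s+D]).$$

A policy that follows the rule as far as possible attains this value.

It follows that some policy has a cut of weight zero exactly when there is a quota, which proves (a). It also follows that $w(T)\ge\eta_s/2$ for every policy, while the infimum of $w(T)$ over policies is at most $\eta_s$. Inequality (6) now gives $\Lambda\ge h^2/8$. Testing with $\Delta=\mathbf 1_T$ gives $\lambda\le2w(T)/s$ for $s\le K/2$, which completes (b).

For (c), suppose a policy disconnects $G$, and let $T$ be a component. Then $H=\bigcup_{k\in T}\operatorname{supp}P_k$ is a quota, and both $H$ and $F\setminus H$ are closed. Conversely, following the rule for such a quota disconnects $G$. Apply Proposition 4.1(a). ∎

Section 5.1 showed that pointwise retrieval from an i.i.d. corpus may discard any number of documents without weakening (3). Unrestricted listwise selection behaves differently. We prove the following in Appendix A.

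**Corollary 5.5.** *For $K+D$ i.i.d. candidates with a nonatomic law, and a universal constant $c>0$,*

$$c\min\{1/K,\ 3^{-D}\}\ \le\ \Lambda\ \le\ \min\{2/(K+1),\ 4e^{-D/4}\}.$$

Thus, *the worst-case gap stays of order $1/K$ for up to $\log_3K$ discards. Beyond a constant multiple of $\log K$ discards, it decays exponentially in their number.*

## 6 RQ3: Learning from Finitely Many Sessions

We return to $K$ candidates and assume that both towers are bounded in absolute value by $B>0$. The positive constants $c_B,C_B$ depend only on $B$ and may change between lines.

### 6.1 The information in one session

Documents within a session are dependent, so we need a bound for the session as a whole. Let $S=\sum_k(\Delta_k-g(X_k))^2$. Theorem 5.2 bounds $\mathbb ES$ from below. The next lemma shows that truncating $S$ at one costs only a constant factor in that bound, independently of $K$.

**Lemma 6.1.** *If $|\Delta_k|,|g|\le2B$, then under every policy*

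$$\mathbb E\min\{S,1\}\ \ge\ c_B\,\kappa\,\big(\operatorname{Var}\Delta_A+\operatorname{Var}g(X)\big).$$

*Proof.* Condition on a pool and put $\kappa_N=(N-K)/(N-1)$. Let $\bar g$ and $v\le4B^2$ be the mean and variance of $g$ over the pool. The variable

$$Z=K^{-1/2}\sum_k(g(X_k)-\bar g)$$

does not depend on the order of the candidates. It has mean zero and variance $u=\kappa_Nv$.

The centered values sum to zero over the pool. Up to sign, $\sqrt K Z$ is therefore a sum of $k_0=\min\{K,N-K\}\le2K\kappa_N$ draws without replacement. The expectation of a convex function of such a sum is at most its value under sampling with replacement [12, Theorem 4]. Hence

$$\mathbb EZ^4\le K^{-2}(3k_0^2v^2+16B^2k_0v)\le C_Bu .$$

By Cauchy–Schwarz, $S\ge(Z-\xi)^2$, where $\xi=K^{-1/2}\sum_k(\Delta_k-\bar g)$ is fixed given the pool. Let $V$ be the difference of two independent copies of $Z$. Then $\mathbb EV^2=2u$ and $\mathbb EV^4\le C_1u$ for some $C_1\ge1$ depending only on $B$. Consequently

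$$4\,\mathbb E\min\{S,1\}\ \ge\ \mathbb E\min\{V^2,1\}\ \ge\ \mathbb E\Big[\frac{V^2}{C_1}-\frac{V^4}{C_1^2}\Big]\ \ge\ \frac{\kappa_Nv}{C_1}.$$

Next, $\operatorname{Var}\Delta_A\le K^{-1}\sum_k(\Delta_k-\bar g)^2\le2v+2\,\mathbb ES/K$, and boundedness gives $S/K\le C_B\min\{S,1\}$. Given the pool, we therefore have $\kappa_N\operatorname{Var}\Delta_A\le C_B\,\mathbb E\min\{S,1\}$.

Average over the pool and take the supremum over pools to bound $\kappa\operatorname{Var}\Delta_A$. The unconditional inequality $\operatorname{Var}g(X)\le2\operatorname{Var}\Delta_A+2\,\mathbb ES/K$ finishes the proof. ∎

### 6.2 Minimax error of cross-entropy training

We also allow an observed session context $z$, such as the device. A model $f=(b,r)$ now has logits $b(z,k)+r(z,x)$. For two models with tower differences $\Delta$ and $g$, define

$$d^2(f,f')=\mathbb E\operatorname{Var}(\Delta(z,A)\mid z)+\mathbb E\operatorname{Var}(g(z,X)\mid z).$$

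This distance does not depend on the policy. It ignores shifts by a function of $z$, which change no ranking. A constant $z$ recovers the earlier setting.

We observe $n$ sessions under three assumptions:

1. Each session draws its context and candidates from a fixed distribution, independently of the past. Given any $z$, the slack is at least $\kappa>0$.
2. The policy is arbitrary and may depend on all previous sessions.
3. Given everything that precedes them, the clicks in session $t$ are independent, with logits $\ell_{t,k}\in[-2B,2B]$. These logits need not have two-tower form.

Write $f_{t,k}$ for the logit that $f$ predicts at position $k$ of session $t$. Call $f^\circ$ *$\varepsilon$-accurate* if $\frac1{nK}\sum_{t,k}\mathbb E(f^\circ_{t,k}-\ell_{t,k})^2\le\varepsilon^2$.

**Theorem 6.2 (Minimax error).** *Let $\hat f$ minimize the unweighted cross-entropy over a finite class $\mathcal F$. For every $\varepsilon$-accurate $f^\circ\in\mathcal F$,*

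$$\mathbb E\,d^2(\hat f,f^\circ)\ \le\ C_B\min\Big\{1,\ \frac1\kappa\Big(\frac{\ln|\mathcal F|}{n}+K\varepsilon^2\Big)\Big\}.$$

*Conversely, fix $K\ge2$, $\kappa\in(0,1]$, $\varepsilon\ge0$, and integers $n,J\ge1$. There are a session distribution, a known deterministic policy, and a class of $2^J$ models with the following property. Every estimator has expected error at least the same expression, with $c_B$ in place of $C_B$, for some click logits and some $\varepsilon$-accurate $f^\circ\in\mathcal F$.*

*Proof. Upper bound.* Boundedness gives $d^2\le C_B$. For the other term, we combine Lemma 6.1 with the standard exponential argument for maximum likelihood [2, 24].

On $[-2B,2B]$, the second derivative of $\ln(1+e^\ell)$ lies in $[\sigma'(2B),1/4]$. Two Bernoulli laws with logits $\ell,\ell'$ in this range therefore have KL divergence at most $(\ell-\ell')^2/8$. Their Hellinger affinity is at most $e^{-a(\ell-\ell')^2}$, where $a=\sigma'(2B)/8$.

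Let $Q_t(f)$ be the likelihood ratio of $f$ to the true click law in session $t$. Put

$$U_t=\sum_k(f^\circ_{t,k}-\ell_{t,k})^2,\qquad S_t=\sum_k(f_{t,k}-f^\circ_{t,k})^2 .$$

Then $\sum_k(f_{t,k}-\ell_{t,k})^2\ge S_t/2-U_t$. We also have $e^{-as/2}\le1-(1-e^{-a/2})\min\{s,1\}$ for $s\ge0$. Applying Lemma 6.1 given the past and the context yields

$$\mathbb E\big[Q_t(f)^{1/2}e^{-aU_t}\mid\text{past}\big]\le\mathbb E\big[e^{-aS_t/2}\mid\text{past}\big]\le e^{-c_B\kappa d^2(f,f^\circ)}.$$

Iterate over sessions, sum over $f\in\mathcal F$, and keep only the term $f=\hat f$:

$$\mathbb E\exp\Big(nc_B\kappa\,d^2(\hat f,f^\circ)+\sum_t\big[\tfrac12\ln Q_t(\hat f)-aU_t\big]\Big)\le|\mathcal F|.$$

By the choice of $\hat f$, we have $\sum_t\ln Q_t(\hat f)\ge\sum_t\ln Q_t(f^\circ)$. The right side has expectation at least $-nK\varepsilon^2/8$. Jensen's inequality now gives

$$nc_B\kappa\,\mathbb E\,d^2(\hat f,f^\circ)\le\ln|\mathcal F|+(a+\tfrac1{16})\,nK\varepsilon^2 .$$

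*Lower bound.* Use the candidates and policy behind (4), with an independent context $z$ that is uniform on $\{1,\dots,J\}$. For $\omega\in\{\pm1\}^J$ and $0<\alpha\le B$, define $f_\omega$ by

$$b(z,k)=\alpha\omega_z\Delta_k^*,\qquad r(z,x)=-\alpha\omega_zg^*(x).$$

By (4), $\operatorname{Var}\Delta_A^*\ge1/12$ and $\operatorname{Err}(\Delta^*,g^*)\le\kappa/(3K)$.

First let the clicks follow $f_\omega$, with $\alpha^2=\min\{B^2,J/(\kappa n)\}$. The data laws for two vectors that differ in one sign have KL divergence at most $n\alpha^2\kappa/(6J)\le1/6$. The loss $d^2$ is a sum of $J$ squared seminorms, one per context, and each separates the two signs by at least $\alpha^2/(3J)$. Assouad's lemma [22, Chapter 2] gives an error of at least a universal multiple of $\alpha^2$.

Next let all true logits be zero, with $\alpha^2=\min\{B^2,K\varepsilon^2/\kappa\}$. Both $f_\omega$ and $f_{-\omega}$ are then $\varepsilon$-accurate for the same data, and $d^2(f_\omega,f_{-\omega})\ge\alpha^2/3$. Every estimator has error at least $\alpha^2/12$ against one of them. Choosing the construction with the larger $\alpha$ completes the proof. ∎

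Thus, *ordinary training attains the worst-case optimal error without propensities, even when the logging policy is retrained on its own clicks.*

## 7 Discussion

### 7.1 Practical implications

Our results suggest examining retrieval before randomizing the ranker. With ten conditionally i.i.d. candidates, no ranker can turn a squared logit error $\delta$ into a squared tower error above $5.5\,\delta$. Hager et al. show that a policy can amplify the effect of misspecification [10, Lemma 5.2]. Inequality (3) gives the exact worst-case amplification of squared logit error. Additional features can enlarge the model class in Theorem 6.2, but they cannot push the overlap gap below $2\kappa/(K+1)$.

The risky designs are fixed candidate lists, hard quotas, and listwise selection from many more documents than are shown. For instance, fixed lists of individually identified query-document pairs contain a quota: choose one document from each list. This agrees with the failure of the embedding model under deterministic logging in [10].

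### 7.2 Limitations

Positive slack is an assumption about candidates, and it is not implied by the hypotheses of [10]. When the slack is zero, Proposition 4.1 and Theorem 5.4 still apply, but Theorems 5.2 and 6.2 give no guarantee. Slack also refers to the distribution from which sessions are actually drawn, so replaying a fixed dataset does not inherit the slack of its source population.

We treat position and session-level bias features, but not bias features that vary between documents. The constants in Theorem 6.2 deteriorate when clicks are very rare. Its lower bound uses $J$ contexts, so for position-only bias it establishes optimality only with $J=1$. We do not know whether the average resistance is bounded by an absolute constant for all listwise policies. We report no experiments.

## 8 Conclusion

We asked how much overlap a logging policy can remove. Every ranking policy leaves an overlap gap of at least $2\kappa/(K+1)$, and sorting by a single feature attains this bound. For candidates with positive slack, two-tower models are therefore identified exactly and stably, with no assumption of overlap or continuity. For arbitrary candidates, hard quotas are the only obstruction to identification under every policy. The slack also determines the worst-case error from finite click logs.

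## A Proof of Corollary 5.5

The count $Y=Y_H$ is $\operatorname{Bin}(M,p)$, where $p$ is the probability of $H$. Since the law is nonatomic, every $p\in[0,1]$ is attainable.

*Upper bounds.* A policy can keep $K$ candidates at random and sort them by a uniformly distributed function of their features. The calculation in (4) then gives $\Lambda\le2/(K+1)$.

For the second bound, let $j=D+2$ and $p=j/(4M)$. Then

$$\eta_1\le P(Y=0)+\mathbb E\binom Yj\le e^{-j/4}+\frac{(j/4)^j}{j!}\le e^{-j/4}+(e/4)^j\le2e^{-j/4}.$$

Theorem 5.4(b) gives $\Lambda\le2\eta_1\le4e^{-D/4}$.

*Two bounds on $\eta_s$.* Write $Y$ as the number of $M$ independent uniform variables that are at most $p$. Condition on the $s-1$ smallest and the $K-s-1$ largest values. The other $D+2$ values, in random order, are i.i.d. With probability at least $2^{-D-1}$, they all lie on the same side of $p$. In that case $Y\le s-1$ or $Y\ge s+D+1$. Thus

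$$\eta_s\ge2^{-D-1}. \tag{7}$$

Now let $s\le K/2$. If $|Mp-s|\ge s/2$, then $\mathbb E|Y-s|\ge s/2$. Otherwise $Mp>s/2$ and $p<3/4$, so $v=\operatorname{Var}Y\ge s/8$. The fourth central moment of $Y$ is at most $3v^2+v\le11v^2$. Hölder's inequality then gives

$$\mathbb E|Y-s|\ge\tfrac12\mathbb E|Y-\mathbb EY|\ge\tfrac12\sqrt{v/11}\ge\sqrt s/20 .$$

Since $\operatorname{dist}(Y,[s,s+D])\ge|Y-s|-D$, the two cases give $\eta_s\ge\sqrt s/20-D$. With $s_0=1600(D+1)^2$, we obtain

$$\eta_s\ge\sqrt s/40\qquad\text{for }s_0\le s\le K/2. \tag{8}$$

*Lower bound.* Fix a policy and a vector $\Delta$. Relabel the positions so that $\Delta$ is nondecreasing, and write $\|\Delta\|_\circ^2=K\operatorname{Var}\Delta_A$. Up to a constant,

$$\Delta=\sum_{s=1}^{K-1}\delta_s\mathbf 1_{T_s},\qquad T_s=\{k:k>s\},\quad\delta_s\ge0 .$$

Let $\mathcal I=\{s:\min\{s,K-s\}<s_0\}$. Let $\Delta''$ collect the terms with $s\in\mathcal I$, and let $\Delta'$ collect the others. Every summand is nondecreasing, so all cross terms in (1) are nonnegative. Hence

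$$\Delta^\top L\Delta\ \ge\ \Delta'^\top L\Delta'+\sum_{s\in\mathcal I}\delta_s^2\,w(T_s).$$

Recall that $w(T_s)\ge\eta_s/2$. Each nonempty proper level set of $\Delta'$ is some $T_s$ with $s\notin\mathcal I$. By (6) and (8), the first term is at least $\|\Delta'\|_\circ^2/(6400K)$.

For the second term, $|\mathcal I|\le2s_0$ and $\|\mathbf 1_{T_s}\|_\circ^2\le s_0$ for $s\in\mathcal I$. Thus $\|\Delta''\|_\circ^2\le2s_0^2\sum_{s\in\mathcal I}\delta_s^2$. By (7), the second term is at least $2^{-D-3}s_0^{-2}\|\Delta''\|_\circ^2$.

Finally, $\|\Delta\|_\circ^2\le2\|\Delta'\|_\circ^2+2\|\Delta''\|_\circ^2$, so

$$\lambda\ \ge\ \frac12\min\Big\{\frac1{6400K},\ \frac{2^{-D-3}}{s_0^2}\Big\}\ \ge\ c\min\{1/K,\ 3^{-D}\}. \qquad ∎$$
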